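# Primal and standard separation of comb inequalities are NP-hard in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comb inequalities are among the most useful cutting planes for the symmetric travelling salesman problem. Their separation problem was recently shown to be $\mathcal{NP}$-hard. Two restrictions have long been used to make separation easier: one can assume that the fractional point has a planar support graph, or one can ask only for inequalities that are tight at a given tour (*primal* separation).

In this paper we show that, for points in the subtour polytope, detecting a violated comb inequality remains strongly $\mathcal{NP}$-complete when both restrictions are imposed. The same holds for standard separation with planar support, and for simple combs. It follows that optimizing over the comb relaxation of a planar graph is $\mathcal{NP}$-hard under Turing reductions, although the stronger domino-parity relaxation can be solved in polynomial time.

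**Key words:** Integer programming, separation, primal algorithms, travelling salesman problem, comb inequalities, planar graphs.

## 1 Introduction

Cutting plane algorithms for the *Symmetric Travelling Salesman Problem* (STSP) usually start from the *subtour polytope*. For a complete graph with $n$ vertices, vertex set $V$ and edge set $E$, this is the set of vectors $x \in \mathbb{R}^E_+$ satisfying

$$x(\delta(v)) = 2 \quad (v \in V), \qquad x(\delta(S)) \ge 2 \quad (\emptyset \ne S \subsetneq V), \tag{1}$$

where $\delta(S)$ is the set of edges leaving $S$. The next inequalities to be added are normally the *comb* inequalities of Chvátal (1973) and Grötschel and Padberg (1979):

$$x(\delta(H)) + \sum_{j=1}^{p} x(\delta(T_j)) \ge 3p+1. \tag{2}$$

Here $p \ge 3$ is odd, and the *teeth* $T_1,\dots,T_p$ are disjoint vertex sets, each meeting both the *handle* $H$ and its complement. We call $T_j \cap H$ and $T_j \setminus H$ the *halves* of $T_j$. The comb is *simple* if every tooth has a half with only one vertex.

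To use these inequalities, one has to solve:

> **The standard separation problem for combs:** *Given a point $x^*$ in the subtour polytope, find a comb inequality that $x^*$ violates, or show that there is none.*

A primal algorithm, such as that of Padberg and Hong (1980), moves from tour to tour and needs a variant:

> **The primal separation problem for combs:** *Given also the incidence vector $\bar x$ of a tour, find a violated comb inequality that holds with equality at $\bar x$, or show that there is none.*

Letchford and Lodi (2003) asked when primal separation is easier than standard separation. For the STSP they obtained faster or simpler routines for several classes of inequalities. General combs were not among them.

Standard separation is polynomial when every tooth has two vertices (Padberg and Rao 1982), and when the number of teeth is fixed (Carr 1997). The strongest results for general combs assume that the *support graph*, formed by the edges with $x^*_e > 0$, is planar. Under this assumption, Fleischer and Tardos (1999) find a violated comb whenever some comb is violated by the largest possible amount, which is 1. Under the same assumption, Letchford (2000) separates the *domino-parity* inequalities, which include all combs, in $\mathcal{O}(n^3)$ time. His algorithm may return an inequality that is not a comb, and it then leaves undecided whether a comb is violated. To our knowledge, the complexity of exact comb separation has remained open both in the planar case and in the primal case.

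We settle both cases. Detecting a violated comb is strongly $\mathcal{NP}$-complete even if the support graph is planar, contains the tour $\bar x$, and every violated comb is tight at $\bar x$. The same is true for simple combs. The known algorithms for simple combs (Letchford and Lodi 2002, 2003; Fleischer et al. 2006) also work with a larger class of inequalities. Unless $\mathcal{P} = \mathcal{NP}$, neither enlargement can be avoided.

The proof takes the primal point of view. We start from a half-integral point whose violated combs are all tight at one tour, and we average it with other tours. Each of these tours acts as a constraint on the comb.

The paper is organized as follows. In Sect. 2 we describe the half-integral point and the effect of modifying the tour. In Sect. 3 we prove the main theorem, and in Sect. 4 we derive two consequences. Section 5 contains concluding remarks. We use the terminology of Garey and Johnson (1979), and reductions are Karp reductions unless we say otherwise. We identify tours with their incidence vectors.

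The closest earlier result is that of Finet and Drouin-Touchette (2026), who proved that standard comb separation is $\mathcal{NP}$-hard in general. In the planar case, Letchford's algorithm shows that the choice of the handle is not in itself an obstacle. Our reduction therefore relies on the condition that the domino-parity inequalities drop, namely that teeth are disjoint.

## 2 Combs which are tight at a tour

### 2.1 The slack of a comb

Fix a comb, and let $\sigma(x)$ be the left hand side of (2) minus the right hand side. We give *colour* 1 to the vertices of $H$ and colour 0 to the others. Let $F$ be the set of bichromatic edges that do not lie inside a tooth, and define

$$w_j(x) = \tfrac12\big[x(\delta(T_j)) + x(\delta(T_j \cap H)) + x(\delta(T_j \setminus H))\big] - 3 .$$

Then $w_j(x)+3$ equals $x(\delta(T_j))$ plus the total value of the edges joining the two halves of $T_j$. Hence

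$$\sigma(x) = \sum_{j=1}^p w_j(x) + x(F) - 1. \tag{3}$$

This way of writing the slack is taken from Letchford (2000); see also Applegate et al. (1995).

Each $w_j$ is non-negative on the subtour polytope. If $x$ is a tour, then all cuts have even value, so $\sigma(x)$ is a non-negative even integer and $w_j(x)$ is a non-negative integer. In this case $w_j(x)=0$ if and only if the tour visits $T_j$, and each of its halves, consecutively.

### 2.2 The prism

We use a classical point of the subtour polytope. Let $P_1,P_2,P_3$ be disjoint paths covering $V$, where $P_k$ has distinct ends $u_k$ and $u'_k$. The *prism* $x^0$ has value 1 on the edges of these paths, value $1/2$ on the edges of the triangles $\{u_1,u_2,u_3\}$ and $\{u'_1,u'_2,u'_3\}$, and value 0 elsewhere.

The tour $\bar x$ consists of the three paths and the edges $\{u_1,u_2\}$, $\{u'_1,u'_3\}$ and $\{u_3,u'_2\}$. A *path edge* is an edge of some $P_k$, and a *piece* is the vertex set of a subpath of some $P_k$.

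**Lemma 1.** *For $\emptyset \ne S \subsetneq V$, the value $x^0(\delta(S))$ is an integer, and it is at least 2. It equals 2 if and only if $S$ or $V \setminus S$ is a piece.*

*Proof.* A triangle contributes 1 to the cut if $S$ splits it, and 0 otherwise. So the value is an integer, and pieces have value 2.

If both triangles are split, the value is at least 2. Equality means that no path edge is cut, so $S$ or its complement is a whole path.

If exactly one triangle is split, we may assume that $S$ misses the other. Then some path edge is cut, and if only one is cut then $S$ is a piece.

If neither triangle is split and they lie on opposite sides, all three paths are cut. If they lie on the same side, we may assume that $S$ misses both. Then at least two path edges are cut, and if only two are cut then $S$ is a piece. □

We call a comb a *prism comb* if:

- (i) $u_1,u_2,u_3$ have colour 1 and $u'_1,u'_2,u'_3$ have colour 0;
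- (ii) every tooth is a piece containing exactly one bichromatic path edge;
- (iii) every bichromatic path edge lies in a tooth.

Any colouring and family of disjoint pieces satisfying (i)–(iii) is indeed a comb, because each path then carries an odd number of teeth. Since complementing $H$ does not change (2), we regard $H$ and $V \setminus H$ as giving the same comb.

**Lemma 2.** *The combs violated by $x^0$ are exactly the prism combs. Each of them has $\sigma(x^0) = -1$ and $\sigma(\bar x) = 0$.*

*Proof.* For a prism comb we have $w_j(x^0) = w_j(\bar x) = 0$ for all $j$. Also $x^0(F)=0$, and the only edge of $\bar x$ in $F$ is $\{u_3,u'_2\}$. The two values now follow from (3).

Conversely, suppose that $\sigma(x^0)<0$. This number is an integer by Lemma 1, so (3) gives $x^0(F)=0$ and $w_j(x^0)=0$ for all $j$. Thus every tooth and every half is a piece or the complement of a piece. Moreover, the edges joining the halves of any tooth have total value 1, so $x^0(\delta(H)) = p$ is odd.

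Suppose that some tooth is the complement of a piece. If both of its halves are pieces, they are two of the three paths. An end of the third path is then joined to one of them by a triangle edge in $F$, which is impossible. If one half is the complement of a piece, then $H$ or $V \setminus H$ lies within a single path. It is then a union of pieces with no support edges between them, so $x^0(\delta(H))$ is even. This is also impossible.

Hence all teeth are pieces, and so are their halves. This gives (ii). Since $x^0(F)=0$, condition (iii) holds and each triangle is monochromatic. The triangles have different colours because $p$ is odd. □

### 2.3 Moving one vertex

A *link* $(v;a,b)$ consists of an inner vertex $v$ of one of the paths, called the *plug*, and a path edge $\{a,b\}$ not containing $v$, called the *socket*. The *tour of the link* is obtained from $\bar x$ by removing $v$ and re-inserting it between $a$ and $b$.

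Now fix a prism comb. The *cost* of the link is the number of sets among $H,T_1,\dots,T_p$ that have $v$ on one side and both $a$ and $b$ on the other.

A vertex or path edge is *bare* if no tooth contains it. A bare edge may have one or both of its end-vertices in teeth, but it is always monochromatic. A bare vertex has the same colour as its neighbours on the path.

A link is *guarded* if no tooth contains $v$ together with $a$ or $b$. This is the case when the plug and socket lie on different paths, or when there is a bare edge between them.

Finally, an *arm* is a piece with eight vertices $y_0,\dots,y_7$, listed along the path in either direction. The *link of the arm* is $(y_0;y_6,y_7)$. The arm is *closed* if it lies in a tooth whose bichromatic path edge is $\{y_6,y_7\}$. The vertices $y_0,\dots,y_6$ then share a colour, which we call the colour of the arm.

**Lemma 3.** *The following hold for every prism comb.*

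*(a) The slack at the tour of a link is twice the cost of the link.*

*(b) The cost of a guarded link is the number of true statements among these three: the plug is not bare; the socket is not bare; both $a$ and $b$ differ in colour from $v$. In particular, if the cost is zero, then the plug and socket are bare and $v,a,b$ share a colour.*

*(c) If the link of an arm has cost zero, and $y_0$ and $y_7$ differ in colour, then the arm is closed.*

*Proof.* (a) Removing $v$ from $\bar x$ changes the value of a cut only if the cut separates $v$ from both of its neighbours. A tooth cannot do this, since it is a piece with at least two vertices. The handle cannot either, since by (ii) and (iii) no two bichromatic path edges share a vertex. Re-inserting $v$ adds 2 to each cut that separates $v$ from both $a$ and $b$, and leaves the other cuts unchanged. Now use $\sigma(\bar x)=0$.

(b) For a guarded link, a tooth is counted exactly when it contains the plug or the socket. The third statement says that $H$ is counted.

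(c) Since $H$ is not counted, $y_6$ has the colour of $y_0$. So $\{y_6,y_7\}$ is bichromatic and lies in a tooth. That tooth is not counted, so it contains $y_0$. □

## 3 Separation in planar graphs

This section is devoted to the following theorem.

**Theorem 1.** *Given a tour $\bar x$ and a rational point $x^*$ in the subtour polytope, whose support graph is planar and contains $\bar x$, each of the following questions is strongly $\mathcal{NP}$-complete:*

- *Does $x^*$ violate a comb inequality?*
- *Does $x^*$ violate a comb inequality which is tight at $\bar x$?*

*Both statements remain true with 'simple comb' in place of 'comb'.*

### 3.1 An ordered satisfiability problem

We reduce from a form of satisfiability that can be drawn along a line.

**ORDERED SAT:** *We are given a sequence of items, each of which is a variable, a positive clause or a negative clause. We are also given wires $1,\dots,m$, each with its tail at one item and its head at another. The position of the tail and the position of the head are both non-decreasing in the number of the wire. A positive clause has three tails and no heads, a negative clause has three heads and no tails, and a variable has at least one wire end.*

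*Can we give each wire $i$ a tail value $\tau_i$ and a head value $\eta_i$ in $\{0,1\}$ so that the following hold?*

- *$\tau_i \le \eta_i$ for all $i$.*
- *All wire ends at a variable have the same value.*
- *Each positive clause has a tail of value 1, and each negative clause has a head of value 0.*

**Lemma 4.** *ORDERED SAT is $\mathcal{NP}$-hard.*

*Proof.* De Berg and Khosravi (2012) showed that satisfiability is $\mathcal{NP}$-complete for formulae given with a crossing-free drawing of the following kind. Variables and clauses are horizontal segments, and the variables lie on one line. Each clause is joined to its variables, of which there are at most three, by vertical segments. The clauses on one side of the line, say below, have only positive literals, and those above have only negative literals.

Discard unused variables, and add parallel copies of vertical segments until every clause has exactly three. Draw a horizontal line through each horizontal segment. Wherever such a line crosses the interior of a vertical segment, insert a new variable. The resulting parts of the vertical segments, directed upwards, are the wires.

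Number the items from bottom to top, and from left to right within each line. Number the wires in the same way. Every wire joins two consecutive lines, so tails and heads are non-decreasing.

Values cannot decrease upwards along an original vertical segment. Hence any solution gives a satisfying assignment to the original variables. Conversely, given a satisfying assignment, we can use the value of each variable all along its vertical segments. □

This numbering is the queue layout of a levelled planar graph (Heath and Rosenberg 1992). Pilz (2019) studied closely related ordered forms of planar satisfiability.

### 3.2 The three paths

Take an instance of ORDERED SAT. We define a prism as follows.

- $P_2$ is the single edge $\{u_2,u'_2\}$.
- $P_3$ has the vertices $-3,-4,\dots,-8$, with $u_3=-3$ and $u'_3=-8$.
- $P_1$ has the vertices $0,1,\dots,N$, from left to right, with $u_1=0$ and $u'_1=N$.

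After vertex 0, the path $P_1$ has $m+2$ *blocks*, followed by one *segment* for each item.

*Blocks.* For $i=0,\dots,m+1$, block $i$ consists of the vertices $30i+1,\dots,30i+30$. When discussing block $i$ we write $k$ for the vertex $30i+k$. Thus, for $i \ge 1$, the numbers $0$, $-4$ and $-7$ refer to vertices 30, 26 and 23 of the previous block.

Each block has a *left arm* $(1,2,\dots,8)$ and a *right arm* $(15,14,\dots,8)$. Blocks $1,\dots,m$ will represent the wires.

*Segments.* The segments appear in the reverse order of their items. A *separator* of two further vertices is placed before each segment and after the last one. Each wire end is assigned an edge in the segment of its item, called its *port*.

The segment of a variable is a subpath with one edge for each wire end at that variable. All of its edges are ports.

The segment of a clause has 32 vertices, which we number locally $0,\dots,31$. It has the three arms $(1,\dots,8)$, $(9,\dots,16)$ and $(17,\dots,24)$. The ports of its wire ends are $\{4,5\}$, $\{12,13\}$ and $\{20,21\}$. It also has two further ports. In a positive clause, $\{0,1\}$ is a *1-port* and $\{24,25\}$ is a *0-port*. In a negative clause, $\{0,1\}$ is a 0-port and $\{24,25\}$ is a 1-port.

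Since tails and heads are non-decreasing, we can assign the ports so that the tail ports of wires $1,\dots,m$ appear from right to left, and so do the head ports.

The intention is that the colour of a port is the value of its wire end. Each block will be forced to close an arm, which sets either $\eta_i=1$ or $\tau_i=0$. Each clause will be forced to close an arm, which selects a wire end that satisfies it.

### 3.3 The fractional point

For each wire $i$ there are three *light* links, with plugs in block $i$:

- the link with plug 4 whose socket is the head port of wire $i$;
- the link $(12;17,18)$;
- the link with plug 19 whose socket is the tail port of wire $i$.

The *heavy* links are:

- the link of every arm;
- in every block, $(-4;0,1)$ and $(-7;15,16)$;
- in every clause, $(30;8,9)$ and $(27;16,17)$;
- for every 1-port, the link with that socket whose plug is vertex 29 of block $i$, where $i$ is the number of head ports to the right of the port;
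- for every 0-port, the link with that socket whose plug is vertex 23 of block $i$, where $i$ is the number of tail ports to the right of the port.

A link is *long* if its socket is a port.

We need one more tour for each block. Its purpose is to pass the two colours on to the next block. Consider these two orderings of the vertices of a block:

$$16,\dots,22,\;\; 9,\dots,15,\;\; 8,\;\; 1,\dots,7,\;\; 28,29,30,\;\; 27,26,\dots,23, \tag{4}$$

$$16,\dots,21,\;\; 10,\dots,15,\;\; 9,\;\; 22,\dots,27,\;\; 7,8,\;\; 1,\dots,6,\;\; 28,29,30. \tag{5}$$

The *tour of block $i$* begins with $N,u'_2,u_2,0,-3,-4,\dots,-8$. It then visits each of the blocks $0,\dots,i-1$ in the order (4), and block $i$ in the order (5). Finally it follows the rest of $P_1$ to $N$.

The *heavy tours* are the tours of the heavy links and the tours of the blocks. The *light tours* are the tours of the light links. Let $g$ be $m$ plus the number of clauses, and set

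$$x^* = \frac1W\Big[\,2(g+1)\,x^0 + (g+1)\sum_{x \text{ heavy}} x + \sum_{x \text{ light}} x\,\Big], \tag{6}$$

where $W$ is the sum of the coefficients.

This is a convex combination of points of the subtour polytope. Its support contains $\bar x$, because the tour of every link uses $\{u_3,u'_2\}$. The vector $Wx^*$ is integral, and we have $n=\mathcal{O}(m)$ and $W=\mathcal{O}(n^2)$.

**Lemma 5.** *A comb is violated by $x^*$ if and only if it is a prism comb, it is tight at every heavy tour, and the light links have total cost at most $g$.*

*Proof.* Tours satisfy (2), so a comb violated by $x^*$ is violated by $x^0$. It is therefore a prism comb. For a prism comb whose light links have total cost $c$, Lemmas 2 and 3 give

$$W\sigma(x^*) = -2(g+1) + (g+1)\sum_{x\text{ heavy}}\sigma(x) + 2c.$$

The result follows because each $\sigma(x)$ in the sum is a non-negative even integer. □

### 3.4 Planarity

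**Lemma 6.** *The support graph of $x^*$ is planar.*

*Proof.* Place the vertices $-8,\dots,-3,0,1,\dots,N$ on a line, in this order. Draw the edges between neighbouring vertices along the line. The other edges among these vertices will be semicircles above or below it. Two semicircles on the same side cross only if their ends interleave. A semicircle *covers* the vertices strictly between its ends.

Set aside for the moment the edge $\{-8,N\}$, and the edges joining the plug of a long link to its socket. The following table contains every remaining semicircle. Local numbering is used for blocks and clauses.

| Location | Above | Below |
|---|---|---|
| $P_3$ | {−8,−6}, {−5,−3} | {−8,16}, {−7,16}, {−7,15}, {−4,1}, {−4,0} |
| Block | {0,2}, {6,28}, {7,28}, {7,27}, {9,22}, {10,21}, {12,18}, {12,17}, {14,16}, {18,20}, {22,24}, {25,27} | {1,8}, {1,7}, {3,5}, {8,15}, {9,15}, {11,13}, {23,46}, {23,45}, {26,31}, {26,30}, {27,30}, {28,30} |
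| Positive clause | {1,8}, {1,7}, {8,30}, {9,30}, {9,16}, {9,15}, {16,27}, {17,27}, {17,24}, {17,23} | {0,2}, {8,10}, {16,18}, {26,28}, {29,31} |

The lower edges starting at 23 and 26 are absent from the last block. For a negative clause, the two sides are interchanged.

No two of these semicircles cross. None of them covers, from above, vertex 4 or 29 of a block, or a vertex of a head port or 1-port. None covers, from below, vertex 19 or 23 of a block, or a vertex of a tail port or 0-port.

We can therefore draw the long links to head ports and 1-ports above the line, and the other long links below it, without crossing any edge in the table. On each side, the plugs move weakly to the right as the sockets move to the left. So the long links do not cross each other.

Finally, draw $\{-8,N\}$ below everything. The vertices $-8$, $-3$, $0$ and $N$ are not covered from above. Place $u_2$ just above the edge $\{-3,0\}$ and join it to both ends. Place $u'_2$ above everything and join it to $-8$, $-3$, $u_2$ and $N$. □

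### 3.5 From a violated comb to a solution

The key step is the following lemma. By (3), a tight tour has $\sum_j w_j(x)+x(F)=1$. The tour of a block spends this one unit on the closed arm, and so has nothing left for any other tooth or edge.

**Lemma 7.** *Suppose that a prism comb is tight at every heavy tour. Then, in every block:*

*(a) the edges $\{0,1\}$ and $\{15,16\}$ are bare, with colours 1 and 0 respectively;*

*(b) the left arm is closed with colour 1, or the right arm is closed with colour 0;*

*(c) vertex 22 has colour 0, and the edge $\{27,28\}$ is bare with colour 1.*

*Proof.* All heavy links have cost zero. We use induction on the block.

In block 0, the links $(-4;0,1)$ and $(-7;15,16)$ are guarded, because their plugs lie on $P_3$. By Lemma 3(b), these plugs are bare. Hence they have the colours of $u_3$ and $u'_3$ respectively, and the same lemma gives (a).

Now suppose that (a) holds in some block. Vertex 8 differs in colour from vertex 1 or from vertex 15, so Lemma 3(c) gives (b). In either case vertex 7 has colour 1 and vertex 9 has colour 0, because only one path edge at vertex 8 is bichromatic.

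Let $T_j$ be the tooth containing the closed arm. By (a), $T_j \subseteq \{1,\dots,15\}$. Let $x$ be the tour of this block. We claim that $w_j(x) \ge 1$.

- If the left arm is closed, then $\{1,\dots,7\}$ is a half of $T_j$, and the order (5) does not visit it consecutively.
- If the right arm is closed, then $T_j$ contains 8 and 9. The order (5) puts these in different visits to $\{1,\dots,15\}$.

This proves the claim. Since $\sigma(x)=0$, equation (3) shows that $x(F)=0$ and that $x$ visits every other tooth consecutively.

The tour $x$ uses the edges $\{9,22\}$ and $\{7,27\}$. Neither lies inside a tooth, because $\{15,16\}$ is bare. As they are not in $F$, they are monochromatic. So vertex 22 has colour 0 and vertex 27 has colour 1.

A tooth containing 27 and 28 would contain neither 7 nor $u_2$. But one of the two parts of $x$ between 27 and 28 passes through 7, and the other passes through $u_2$. Such a tooth would not be visited consecutively. Hence $\{27,28\}$ is bare, and (c) holds.

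If there is a next block, its two incoming links are $(26;30,31)$ and $(23;45,46)$ in the current numbering. Both are guarded by $\{27,28\}$. So vertices 26 and 23 are bare, and they have the colours of 27 and 22 respectively. Lemma 3(b) now gives (a) for the next block. □

**Lemma 8.** *If $x^*$ violates a comb inequality, then the instance of ORDERED SAT has a solution.*

*Proof.* The comb satisfies the conditions of Lemma 5, so Lemma 7 applies. The bare edge $\{27,28\}$ of the last block guards all long links. The heavy long links therefore have bare plugs and sockets. A bare vertex 29 has the colour of 28, and a bare vertex 23 has the colour of 22. Thus every 1-port is bare with colour 1, and every 0-port is bare with colour 0.

Consider a positive clause. Its edge $\{24,25\}$ guards the links $(30;8,9)$ and $(27;16,17)$. Hence the four edges $\{0,1\}$, $\{8,9\}$, $\{16,17\}$ and $\{24,25\}$ are monochromatic. The first has colour 1 and the last has colour 0. So some arm begins with colour 1 and ends with colour 0, and by Lemma 3(c) it is closed with colour 1. In the same way, every negative clause has a closed arm of colour 0.

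Choose such a closed arm in each clause, and the closed arm given by Lemma 7(b) in each of the blocks $1,\dots,m$. Each of these $g$ arms contains a plug or socket of a light link: a port in the case of a clause, and vertex 4 or 12 in the case of a block.

All light links are guarded, the link $(12;17,18)$ by the edge $\{15,16\}$. Their total cost is at most $g$, and the chosen arms already account for $g$. By Lemma 3(b), every other plug and socket of a light link is bare, and no light plug differs in colour from both vertices of its socket. Each light socket is monochromatic, since it is either bare or the edge $\{y_3,y_4\}$ of a closed arm. Hence the three vertices of each light link share a colour.

Let $\tau_i$ and $\eta_i$ be the colours of the tail and head ports of wire $i$. In block $i$, vertex 4 has colour $\eta_i$. Vertex 19 is bare, so vertices 19, 18 and 12 have colour $\tau_i$. Lemma 7(b) now gives $\eta_i=1$ or $\tau_i=0$, that is, $\tau_i \le \eta_i$.

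All edges in the segment of a variable are bare, so the segment is monochromatic. Each clause is satisfied by the port in its closed arm. □

### 3.6 From a solution to a violated comb

**Lemma 9.** *If the instance of ORDERED SAT has a solution, then $x^*$ violates a simple comb inequality.*

*Proof.* Take a solution, and set $\tau_i=0$ and $\eta_i=1$ for $i \in \{0,m+1\}$. In block $i$, *select* the left arm if $\eta_i=1$, and the right arm otherwise. In the latter case $\tau_i=0$. In each clause, select an arm whose wire end satisfies the clause.

*The colours.* Give colour 1 to $u_2,0,-3,-4,-5$, and colour 0 to $u'_2,-6,-7,-8$. Colour block $i$ as follows.

| Vertices | 1, 2 | 3–5 | 6, 7 | 8 | 9, 10 | 11–13 | 14–16 | 17–20 | 21–24 | 25–30 |
|---|---|---|---|---|---|---|---|---|---|---|
| Colour | 1 | $\eta_i$ | 1 | $1-\eta_i$ | 0 | $\tau_i$ | 0 | $\tau_i$ | 0 | 1 |

Colour the segment of a variable with its value.

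Suppose that the $j$th arm of a positive clause is selected. First give colour 1 to vertices $0,\dots,8j-1$ and colour 0 to vertices $8j,\dots,25$. Then, in each of its arms, recolour $y_2,y_3,y_4$ with the value of the wire end. This does not change the selected arm. Give vertices 26–28 the colour of vertex 16, and vertices 29–31 the colour of vertex 8.

For a negative clause, do the same with the two initial colours interchanged. Finally, give $N$ colour 0, and give every other separator vertex the colour of its neighbour outside the separator.

*The teeth.* Call the following edges *spare*:

- $\{y_1,y_2\}$ and $\{y_4,y_5\}$ in each arm that is not selected;
- $\{16,17\}$, $\{20,21\}$ and $\{24,25\}$ in each block;
- $\{25,26\}$ and $\{28,29\}$ in each clause;
- the edge inside each separator, and the edges $\{-5,-6\}$ and $\{u_2,u'_2\}$.

The spare edges and the selected arms are pairwise disjoint. Every bichromatic path edge is either spare or the edge $\{y_6,y_7\}$ of a selected arm. Take as teeth the selected arms and the bichromatic spare edges. This gives a prism comb, and it is simple.

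*The links.* The link of a selected arm has cost zero, because it lies in one tooth and $y_0$ and $y_6$ share a colour. The three vertices of every other link share a colour. No spare edge is a socket or contains a plug.

Apart from those of its own link, a selected arm contains exactly one plug or socket, and this belongs to a light link. The exceptions are the arms in blocks 0 and $m+1$, which contain none. Hence the heavy links have cost zero, and the light links have total cost $g$.

*The tours of the blocks.* Let $x$ be the tour of block $i$. No path edge or triangle edge is in $F$. The other edges of $x$ are of three kinds, in the numbering of the block in which they start:

- $\{-8,16\}$, $\{9,22\}$, $\{10,21\}$, $\{9,15\}$ and $\{23,46\}$, whose ends have colour 0;
- $\{7,27\}$, $\{7,28\}$, $\{6,28\}$ and $\{27,30\}$, whose ends have colour 1;
- $\{1,8\}$ and $\{8,15\}$, each of which is monochromatic or lies in a selected arm.

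So $x(F)=0$.

The tour uses every spare edge. The order (4) visits either arm of a block, and its halves, consecutively. After block $i$ the tour follows $P_1$. Hence $w_j(x)=0$ for every tooth except the selected arm of block $i$.

If that is the left arm, the order (5) visits $\{1,\dots,8\}$ once, $\{8\}$ once and $\{1,\dots,7\}$ twice. If it is the right arm, the order (5) visits $\{8,\dots,15\}$ twice and each half once. In both cases $w_j(x)=1$, and (3) gives $\sigma(x)=0$.

By Lemma 5, the comb is violated. □

*Proof of Theorem 1.* All four problems are in $\mathcal{NP}$, since a comb is a certificate. The point (6) can be constructed in polynomial time, has common denominator $\mathcal{O}(n^2)$, and has planar support by Lemma 6.

If the instance of ORDERED SAT has no solution, then no comb is violated, by Lemma 8. If it has a solution, then a simple comb is violated, by Lemma 9, and this comb is tight at $\bar x$, by Lemmas 5 and 2. The theorem follows from Lemma 4. □

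Letchford and Lodi (2003) remarked that their hardness proofs for primal separation of clique and cover inequalities use an unusual integer point. No such reservation about $\bar x$ applies here, since all tours are equivalent under relabelling. Nor does it help if $x^*$ is close to $\bar x$. For $0<\epsilon\le 1$, the point $\epsilon x^* + (1-\epsilon)\bar x$ has the same support as (6) and violates the same combs.

## 4 Two consequences

By (3), no point of the subtour polytope violates (2) by more than 1. The algorithm of Fleischer and Tardos (1999) deals with this extreme value. Testing against any smaller threshold is hard.

**Corollary 1.** *Fix a rational $\theta$ with $0 \le \theta<1$. Given a point of the subtour polytope with planar support, it is strongly $\mathcal{NP}$-complete to decide whether it violates some inequality (2) by more than $\theta$.*

*Proof.* Let $x' = \theta x^0+(1-\theta)x^*$, with $x^*$ as in (6). This point has the same support as $x^*$. Since $\sigma(x^0)\ge -1$, the inequality $\sigma(x')<-\theta$ implies $\sigma(x^*)<0$. Conversely, if $\sigma(x^*)<0$ then $\sigma(x^0)=-1$, and so $\sigma(x')<-\theta$. □

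The *comb relaxation* of a graph $G$ is the set of non-negative vectors that vanish outside the edges of $G$ and satisfy (1) and all inequalities (2).

**Corollary 2.** *Optimizing a linear function over the comb relaxation of a planar graph is $\mathcal{NP}$-hard under Turing reductions.*

*Proof.* This polytope is defined by inequalities of polynomial encoding length. For such polytopes, separation can be solved in polynomial time with an optimization oracle (Grötschel et al. 1988, Theorem 6.4.9). Apply this to the support graph of $x^*$ in Theorem 1. □

By the same equivalence and the algorithm of Letchford (2000), one can optimize in polynomial time over the domino-parity relaxation of a planar graph. So, on planar graphs, the weaker of the two bounds is the hard one.

## 5 Conclusion

Planarity, tightness at a tour and simplicity of the teeth have each led to efficient separation routines for the STSP. We have shown that exact comb separation is strongly $\mathcal{NP}$-hard even when all three are assumed. Unless $\mathcal{P}=\mathcal{NP}$, a polynomial routine that cuts off every such point violating a comb must sometimes return another kind of inequality. This applies to primal algorithms as much as to standard ones.

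Two questions remain. The point (6) violates combs by only $2/W$, and we do not know whether a violated comb can be found efficiently in a planar graph when some comb is violated by a fixed positive amount. Also, the point (6) is not a vertex of the subtour polytope. It would be interesting to know whether Theorem 1 holds for vertices adjacent to $\bar x$.
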